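# An Exactly Optimal Algorithm for Online Non-Convex Learning on the Line

Claude

*Autonomous unpublished manuscript*

Online learning with non-convex Lipschitz costs admits $O(\sqrt T)$ regret, the same order as online convex optimization. This paper asks whether dropping convexity costs anything at all. On the line, it costs nothing. For every compact decision set of diameter $D$ and every horizon $T$, the minimax regret against $L$-Lipschitz costs is exactly $\frac{DL}{2}\mathbb E|S_T|$, where $S_T$ is a sum of $T$ random signs. This is also the value of the game with linear costs, and it is attained with one offline optimization per iteration. We further give a lossless reduction from non-convex learning on the line to prediction with two experts, which determines the optimal constant for an unknown horizon. In higher dimensions, we bound the regret by $(1+o(1))L\sqrt T$ times the Gaussian width of the decision set, and we show that non-convexity is no longer free. On the Euclidean ball, it multiplies the asymptotic minimax regret by a factor between $1.03$ and $1.26$ in the plane, and between $0.55\sqrt n$ and $\sqrt n$ in large dimension $n$.

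CCS Concepts: • **Theory of computation → Online learning algorithms**; **Regret bounds**.

Additional Key Words and Phrases: Online non-convex learning, exact minimax regret, random playout, isotonic regression, Gaussian width

## 1 INTRODUCTION

### 1.1 Background and Motivation

In Online Convex Optimization (OCO) [25], a player repeatedly selects a point and is then charged by a convex cost function. Yang, Deng, Hajiesmaili, Tan and Wong [24] study the Online Non-Convex Learning (ONCL) problem, where the costs are only $L$-Lipschitz and the decision set is any subset of $\mathbb R^n$ of diameter $D$. Their Online Recursive Weighting (ORW) algorithm has regret at most $(4n+1)DL\sqrt T+2nDL$. The two problems therefore have the same order of regret in $T$.

The non-convex adversary nevertheless appears much stronger. It can raise the cost just where the player is likely to be, and it can keep many local minima in competition. This suggests a finer question: *does that freedom increase the minimax regret at all, and if so, by how much?*

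### 1.2 Related Results

Exponential weighting gives $O(\sqrt{T\log T})$ regret for the ONCL problem [17, 19]. The ORW algorithm removes the logarithm, and related hierarchical algorithms appear in [7]. Chaining bounds on sequential complexities [6, 21] give the order $DL\sqrt{nT}$, without sharp constants. Following the perturbed leader with a linear perturbation is analyzed in [3, 22]. The bound of Suggala and Netrapalli [22] reads $O(n^{3/2}DL\sqrt T)$ in our setting, and a curvature-adaptive version is given in [9]. Hazan and Kale [16] treat submodular costs through their convex extension, which Bach [4] develops for continuous domains.

Exact results are much rarer. Cover [10] solved the two-expert game with a known horizon, and Harvey, Liaw, Perkins and Randhawa [15] found the optimal constant for an unknown horizon. Sharp results also exist for small numbers of experts [5, 14] and for convex costs on a ball [1]. We know of no earlier exact solution for non-convex Lipschitz costs on a continuum.

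### 1.3 Our Contributions and Adopted Techniques

▷ We propose the Smoothed Random Playout (SRP) algorithm and prove that it is exactly minimax on every compact subset of the line (Theorem 4.1). More generally, any regret bound that depends only on the comparator sequence is attainable against Lipschitz costs if and only if it is attainable against linear costs (Theorem 4.2).

▷ We propose the Pool-and-Sort (PAS) algorithm, which converts a two-expert algorithm into an ONCL algorithm on the line with no loss. It yields the optimal constant for an unknown horizon (Theorem 5.1) and transfers bounds on interval regret and movement costs (Corollary 5.3).

▷ In any dimension, we obtain the leading term $Lw(\mathcal K)\sqrt T$, where $w$ is the Gaussian width (Theorem 6.1). We show that the equivalence in Theorem 4.2 fails on every convex set of dimension at least two, and we bound the price of non-convexity on balls (Theorem 6.3).

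Random playout is taken from [8, 10, 20], and the threshold representation of a distribution from [4, 16]. Two ingredients are new. The first is a one-step inequality that replaces the linearization of the cost. It can be viewed as an online form of the contraction principle [18]. The second is a sorting step that enforces a monotonicity constraint at no cost.

### 1.4 Basic Notations and Organizations

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs and $S_k=\varepsilon_1+\dots+\varepsilon_k$. The norm $\|\cdot\|$ is Euclidean, and $\boldsymbol G$ is a standard Gaussian vector in $\mathbb R^n$.

**Definition 1.** *The Gaussian width of a compact set $\mathcal K\subset\mathbb R^n$ is $w(\mathcal K)=\mathbb E\max_{\boldsymbol x\in\mathcal K}\langle\boldsymbol G,\boldsymbol x\rangle$.*

If $\mathcal K$ has diameter $D$, then $2w(\mathcal K)=\mathbb E\max_{\boldsymbol x,\boldsymbol y\in\mathcal K}\langle\boldsymbol G,\boldsymbol x-\boldsymbol y\rangle\le D\sqrt n$.

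Section 2 defines the game. Sections 3 and 4 present and analyze the SRP algorithm. Section 5 treats unknown horizons, Section 6 treats higher dimensions, and Section 7 concludes.

## 2 PROBLEM SETTING

Let $\mathcal K\subset\mathbb R^n$ be compact with diameter $D>0$. At iteration $t$, an algorithm $\mathfrak A$ maps $f_1,\dots,f_{t-1}$ to a distribution on $\mathcal K$, from which $\boldsymbol x_t$ is drawn. An $L$-Lipschitz cost $f_t:\mathcal K\to\mathbb R$ is then revealed. As in [24],

$$\mathrm{regret}_T(\mathfrak A)=\sup_{f_1,\dots,f_T}\Big\{\sum_{t=1}^T\mathbb E f_t(\boldsymbol x_t)-\min_{\boldsymbol y\in\mathcal K}\sum_{t=1}^Tf_t(\boldsymbol y)\Big\}.$$

Adding constants to the costs does not affect the regret, so we allow negative costs.

Table 1. Summary of notations

| Notation | Description |
|---|---|
| $F_t$ | The cumulative cost $f_1+\dots+f_t$, with $F_0=0$ |
| $V_T(\mathcal K)$ | The minimax regret $\inf_{\mathfrak A}\mathrm{regret}_T(\mathfrak A)$ |
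| $V_T^{\rm cvx}(\mathcal K)$ | The same for convex $\mathcal K$ and convex $L$-Lipschitz costs |
| $\mathcal B^n$ | The Euclidean unit ball of $\mathbb R^n$ |

We also allow the permitted regret to depend on the comparator, which may move.

**Definition 2.** *A budget is a lower semicontinuous function $\rho:\mathcal K^T\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It is attainable against a class of costs if some algorithm guarantees*

$$\sum_{t=1}^T\mathbb Ef_t(\boldsymbol x_t)\le\sum_{t=1}^Tf_t(\boldsymbol y_t)+\rho(\boldsymbol y_1,\dots,\boldsymbol y_T)$$

*for all costs in the class and all $\boldsymbol y_1,\dots,\boldsymbol y_T\in\mathcal K$.*

The statement $\mathrm{regret}_T\le R$ corresponds to the *static budget*, which equals $R$ on constant sequences and $+\infty$ elsewhere. All proofs take $L=1$, since the general case follows by scaling.

## 3 SMOOTHED RANDOM PLAYOUT ALGORITHM

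In Sections 3–5, $\mathcal K\subset\mathbb R$. The SRP algorithm replaces each unknown cost by a random linear one and solves the resulting offline problem. Future slopes are random signs, whereas the current slope is uniform on an interval.

---
**Algorithm 1** The Smoothed Random Playout (SRP) Algorithm

**Input:** $\mathcal K$, $L$, $T$, a budget $\rho$

**For** $t=1,\dots,T$:

1. Draw fresh signs $\varepsilon_{t+1},\dots,\varepsilon_T$ and an independent $U$ uniform on $[-1,1]$.
2. Find $\boldsymbol y\in\mathcal K^T$ minimizing $\rho(\boldsymbol y)+\sum_{\tau<t}f_\tau(y_\tau)+LUy_t+L\sum_{\tau>t}\varepsilon_\tau y_\tau$.
3. Play $x_t=y_t$ and observe $f_t$.

---

For the static budget, the rule becomes

$$x_t\in\arg\min_{x\in\mathcal K}\big\{F_{t-1}(x)+L\,(S_{T-t}+U)\,x\big\}.\tag{1}$$

**Example 1.** Let $\mathcal K=[0,1]$, $L=1$ and $T=2$. The first decision is a uniformly random endpoint. If $f_1(x)=|x-\frac12|$, the player pays $\frac12$ and then plays $x_2=\frac12$. The adversary can answer with the concave cost $f_2=\frac12-f_1$. The player pays $1$ in total, and every fixed point pays $\frac12$. The regret is $\frac12$, which linear costs can also force.

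**Remark 1.** (Technical difference from playout for convex costs) The methods of [8, 20] compare two offline problems, with current slopes $\pm L$, and use convexity to linearize the cost. For linear costs, their prediction is the mean of our $x_t$. Playing the mean fails here, because deterministic algorithms suffer linear regret against non-convex costs [22]. The uniform slope supplies a suitable distribution with that mean.

## 4 REGRET ANALYSIS FOR THE SMOOTHED RANDOM PLAYOUT ALGORITHM

**Theorem 4.1.** *For every compact $\mathcal K\subset\mathbb R$ of diameter $D$ and every $T\ge1$,*

$$V_T(\mathcal K)=\frac{DL}{2}\,\mathbb E|S_T|=DL\,\frac{T}{2^{T}}\binom{T-1}{\lfloor (T-1)/2\rfloor},$$

*and rule (1) attains this value. The value is unchanged if the adversary may use only the two costs $x\mapsto\pm Lx$. In particular, $V_T=V_T^{\rm cvx}$ on every interval.*

**Theorem 4.2.** *For every compact $\mathcal K\subset\mathbb R$ and every budget $\rho$, the following are equivalent:*

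1. *$\rho$ is attainable against all $L$-Lipschitz costs;*
2. *$\rho$ is attainable against the two costs $x\mapsto\pm Lx$;*
3. $\mathbb E\min_{\boldsymbol y\in\mathcal K^T}\{\rho(\boldsymbol y)+L\sum_t\varepsilon_ty_t\}\ge0$.

*When they hold, the SRP algorithm attains $\rho$.*

**Remark 2.** (The constant) The value in Theorem 4.1 is asymptotic to $DL\sqrt{T/(2\pi)}\approx0.399\,DL\sqrt T$. The bound of [24] for $n=1$ is $5DL\sqrt T+2DL$.

**Remark 3.** The equivalence of statements 2 and 3 is essentially Cover's [10]. The new content is statement 1. For example, the minimax regret against any nonempty closed family $\mathcal Y\subset\mathcal K^T$ of comparator sequences is exactly $L\,\mathbb E\max_{\boldsymbol y\in\mathcal Y}\sum_t\varepsilon_ty_t$, with or without convexity.

Both theorems rest on the following one-step inequality.

**Lemma 4.3.** *Let $H$ be a budget and fix $t$. Put $\psi(u)=\min_{\boldsymbol y}\{H(\boldsymbol y)+uy_t\}$, and let $x(u)$ be the $t$-th coordinate of a minimizer. For $U$ uniform on $[-1,1]$ and every $1$-Lipschitz $f$,*

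$$\mathbb Ef(x(U))\le\min_{\boldsymbol y}\{H(\boldsymbol y)+f(y_t)\}-\frac{\psi(1)+\psi(-1)}2.$$

*Proof.* The minima exist by compactness and lower semicontinuity. The function $\psi$ is concave and Lipschitz, and $x(u)$ is a supergradient at $u$. Hence $x(u)=\psi'(u)$ outside a countable set, however ties are broken.

Let $\boldsymbol y^*$ minimize $H(\boldsymbol y)+f(y_t)$, and define

$$h(u)=H(\boldsymbol y^*)+uy_t^*-\psi(u).$$

This function is convex and non-negative, and $h'(u)=y_t^*-x(u)$ almost everywhere. On $[-1,1]$ it decreases to its minimum and then increases, so

$$\int_{-1}^1|h'(u)|\,du=h(-1)+h(1)-2\min_{[-1,1]}h\le h(-1)+h(1).$$

The Lipschitz condition now gives

$$\mathbb Ef(x(U))-f(y_t^*)\le\mathbb E|x(U)-y_t^*|=\frac12\int_{-1}^1|h'|\le H(\boldsymbol y^*)-\frac{\psi(1)+\psi(-1)}2.\qquad\square$$

*Proof of Theorem 4.2.* Statement 1 trivially implies statement 2. Against the costs $f_t(x)=\varepsilon_tx$, every algorithm has expected cost zero, so statement 2 implies statement 3.

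Assume statement 3 and fix Lipschitz costs $f_1,\dots,f_T$. Define

$$\Phi_t=\mathbb E\min_{\boldsymbol y}\Big\{\rho(\boldsymbol y)+\sum_{\tau\le t}f_\tau(y_\tau)+\sum_{\tau>t}\varepsilon_\tau y_\tau\Big\}.$$

Condition on the signs drawn at iteration $t$, and apply Lemma 4.3 with

$$H(\boldsymbol y)=\rho(\boldsymbol y)+\sum_{\tau<t}f_\tau(y_\tau)+\sum_{\tau>t}\varepsilon_\tau y_\tau.$$

Averaging over the signs gives $\mathbb Ef_t(x_t)\le\Phi_t-\Phi_{t-1}$. Since $\Phi_0\ge0$,

$$\sum_t\mathbb Ef_t(x_t)\le\Phi_T=\min_{\boldsymbol y}\Big\{\rho(\boldsymbol y)+\sum_tf_t(y_t)\Big\}.\qquad\square$$

For the static budget, statement 3 reads $R\ge-\mathbb E\min_{x\in\mathcal K}S_Tx=\frac D2\mathbb E|S_T|$. Together with the standard formula for $\mathbb E|S_T|$, this proves Theorem 4.1.

## 5 UNKNOWN HORIZON

The SRP algorithm needs $T$. Budgets also do not describe regret on subintervals of time, or charges for the player's own movement. We handle these cases by a reduction to two experts. In the construction and its analysis, we normalize $L=1$ and $\{0,1\}\subset\mathcal K\subset[0,1]$.

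### 5.1 The Pool-and-Sort Algorithm

A *two-expert algorithm* $\mathfrak B$ maps past slopes $g_1,\dots,g_{t-1}\in[-1,1]$ to a number $a_t\in[0,1]$, in a Borel measurable way. Its regret at iteration $t$ against expert $b\in\{0,1\}$ is $g_t(a_t-b)$.

We run one copy of $\mathfrak B$ for each threshold $s\in(0,1)$. Its output $a_t(s)$ is a proposal for $\Pr[x_t>s]$. These proposals need not decrease in $s$, so we repair them by isotonic regression and adjust the feedback to match.

Call the components of $[0,1]\setminus\mathcal K$ *gaps*. We extend each $f_t$ affinely across the gaps, and let $f_t'$ be a Borel version of its derivative with $|f_t'|\le1$.

---
**Algorithm 2** The Pool-and-Sort (PAS) Algorithm

**Input:** a two-expert algorithm $\mathfrak B$. Draw $\omega$ uniformly from $[0,1]$, once.

**For** $t=1,2,\dots$:

1. Let $A_t(x)=\int_0^xa_t(s)\,ds$. Let $\hat A_t$ be its least concave majorant on $[0,1]$, and let $q_t$ be the right derivative of $\hat A_t$. Call the components of $\{\hat A_t>A_t\}$ *pools*.
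2. Obtain $\bar q_t$ by replacing $q_t$ on each gap with its average over that gap.
3. Play the length $x_t$ of the interval $\{s\in(0,1):\bar q_t(s)>\omega\}$, and observe $f_t$.
4. On each pool, let $g_t$ be the non-decreasing rearrangement of $f_t'$ restricted to that pool. Elsewhere, let $g_t=f_t'$.
5. Give the slope $g_t(s)$ to copy $s$.

---

There are countably many pools, so all these functions are Borel by induction on $t$. The function $\bar q_t$ is non-increasing, takes values in $[0,1]$, and is constant on each gap. Hence $x_t\in\mathcal K$, and $\Pr[x_t>s]=\bar q_t(s)$ for almost every $s$.

If $\mathcal K$ is a uniform grid with $k$ cells, all copies within a cell coincide. One iteration then takes $k$ updates of $\mathfrak B$ and $O(k\log k)$ further operations.

### 5.2 Regret Analysis

We use the following result of [15]. There is a constant $\gamma\approx1.30693$ and an explicit algorithm for two experts with costs in $[0,1]$ whose regret is at most $\frac\gamma2\sqrt T$ for all $T$ simultaneously. No algorithm has this property with a smaller constant.

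**Theorem 5.1.** *For every compact $\mathcal K\subset\mathbb R$ of diameter $D$, the PAS algorithm built on the algorithm of [15] satisfies*

$$\mathrm{regret}_T\le\frac\gamma2DL\sqrt T\qquad\text{for all }T\ge1.$$

*No algorithm satisfies this with a smaller constant, even against linear costs.*

The theorem follows from a comparison that holds at each iteration separately.

**Lemma 5.2.** *For every $\mathfrak B$, every $t$ and every $y\in\mathcal K$,*

$$\mathbb Ef_t(x_t)-f_t(y)\le\int_0^1g_t(s)\big(a_t(s)-\mathbf 1\{s<y\}\big)\,ds,\tag{2}$$

$$\mathbb E|x_{t+1}-x_t|\le\int_0^1|a_{t+1}(s)-a_t(s)|\,ds.\tag{3}$$

*Proof.* We drop the index $t$ in the proof of (2). Sorting preserves the integral over a whole pool, and can only decrease the integral over an initial part of it. Therefore

$$\int_0^yg\le\int_0^yf'=f(y)-f(0).\tag{4}$$

Since $f'$ is constant on each gap,

$$\mathbb Ef(x)-f(0)=\int_0^1f'\bar q=\int_0^1f'q.\tag{5}$$

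Outside the pools, the Lipschitz function $\hat A-A$ vanishes. Thus $q=a$ and $g=f'$ almost everywhere on that set.

On a pool $P$, the function $q$ is constant, so $\int_Pf'q=\int_Pgq$. Moreover, $\hat A-A$ is non-negative and vanishes at both ends of $P$, while $g$ is bounded and non-decreasing on $P$. Integration by parts gives

$$\int_Pg\,(a-q)=\int_P(\hat A-A)\,dg\ge0.$$

Adding these contributions yields $\int_0^1f'q\le\int_0^1ga$. With (4) and (5), this proves (2).

For (3), consider the map $I:a\mapsto q$. It preserves integrals, because $\hat A=A$ at $0$ and $1$. It also preserves order. Indeed, $\{q>u\}$ is an initial interval that ends at the smallest maximizer of $A(x)-ux$, and adding a non-decreasing function to $A$ cannot move that maximizer to the left. Following the argument of [11], we obtain

$$\int|Ia-I\tilde a|\le\int\big(I(a\vee\tilde a)-I(a\wedge\tilde a)\big)=\int|a-\tilde a|.$$

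Averaging over gaps is also an $L^1$ contraction. Finally, $\mathbb E|x_{t+1}-x_t|=\int|\bar q_{t+1}-\bar q_t|$, because both decisions use the same $\omega$. $\square$

*Proof of Theorem 5.1.* Present a slope $g$ to the algorithm of [15] as the cost pair $(\max\{-g,0\},\max\{g,0\})$, and sum (2) over $t\le T$. The integrand becomes the regret of copy $s$ against the fixed expert $\mathbf 1\{s<y\}$, which is at most $\frac\gamma2\sqrt T$.

Conversely, an algorithm facing the costs $f_t(x)=g_tx$ defines a two-expert strategy $a_t=\mathbb Ex_t$ with the same regret. The lower bound of [15] therefore applies. $\square$

**Corollary 5.3.** *Let $\mathcal J$ be a finite set of iterations, let $\kappa\ge0$, and let $B:[0,\infty)^2\to\mathbb R$ be concave. Suppose that, for all slopes and all $b_t\in\{0,1\}$, the algorithm $\mathfrak B$ guarantees*

$$\sum_{t\in\mathcal J}\big[g_t(a_t-b_t)+\kappa|a_{t+1}-a_t|\big]\le B\Big(\sum_{t\in\mathcal J}|b_{t+1}-b_t|,\ \sum_{t\in\mathcal J}g_t^2\Big).$$

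*Then, for every sequence of $1$-Lipschitz costs and all $y_t\in\mathcal K$, the PAS algorithm guarantees*

$$\sum_{t\in\mathcal J}\mathbb E\big[f_t(x_t)-f_t(y_t)+\kappa|x_{t+1}-x_t|\big]\le B\Big(\sum_{t\in\mathcal J}|y_{t+1}-y_t|,\ \sum_{t\in\mathcal J}\int_0^1(f_t')^2\Big).$$

*Proof.* Apply the hypothesis to copy $s$ with $b_t(s)=\mathbf 1\{s<y_t\}$, and integrate over $s$. We have $\int|b_{t+1}-b_t|=|y_{t+1}-y_t|$ and $\int g_t^2=\int(f_t')^2$. Lemma 5.2 and Jensen's inequality give the claim. $\square$

**Remark 4.** The general constraint reduction of Cutkosky and Orabona [12] could also enforce monotonicity, but it loses a factor of two. Sorting avoids this loss because it only rearranges the slopes.

## 6 EXTENSIONS TO HIGHER DIMENSIONS

### 6.1 Gaussian Playout

For $\mathcal K\subset\mathbb R^n$, we replace (1) by

$$\boldsymbol x_t\in\arg\min_{\boldsymbol x\in\mathcal K}\big\{F_{t-1}(\boldsymbol x)+L\sigma_t\langle\boldsymbol G,\boldsymbol x\rangle\big\}.\tag{6}$$

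**Theorem 6.1.** *With $\sigma_t=\sqrt{T-t+1}$, rule (6) guarantees*

$$\mathrm{regret}_T\le Lw(\mathcal K)\sqrt T+nDL\,(1+\ln T).$$

*With $\sigma_t=\sqrt{T/2}$, it guarantees $\mathrm{regret}_T\le Lw(\mathcal K)\sqrt{2T}\le DL\sqrt{nT/2}$.*

**Remark 5.** (Dimensional dependency) A segment has width $D/\sqrt{2\pi}$. By Theorem 4.1, the coefficient of $Lw(\mathcal K)\sqrt T$ therefore cannot be lowered in general. The second bound uses one offline optimization per iteration, like the algorithm of [22], and has order $\sqrt n$ in the dimension.

We use the smoothing viewpoint of [2], with the potential

$$\Phi(F,\sigma)=\mathbb E\min_{\boldsymbol x\in\mathcal K}\{F(\boldsymbol x)+\sigma\langle\boldsymbol G,\boldsymbol x\rangle\}.$$

The next lemma, proved in Appendix A.1, bounds its curvature in every Lipschitz direction. We write $w=w(\mathcal K)$.

**Lemma 6.2.** *Let $F$ be continuous, let $f$ be $1$-Lipschitz, and put $u(s,\sigma)=\Phi(F+sf,\sigma)$. Then $u$ is concave and continuously differentiable on $\mathbb R\times(0,\infty)$, and $r=-\partial_\sigma u$ takes values in $[0,w]$. If $\boldsymbol x$ minimizes $F+\sigma\langle\boldsymbol G,\cdot\rangle$, then*

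$$\mathbb Ef(\boldsymbol x)\le u(1,\sigma)-u(0,\sigma)+\frac1\sigma\int_0^1(1-s)\,r(s,\sigma)\,ds.\tag{7}$$

*Moreover, for $s\ge0$,*

$$r(s,\sigma)\le r(0,\sigma)+2nDs/\sigma.\tag{8}$$

*Proof of Theorem 6.1.* We have $\Phi(F_T,\sigma)\le\min F_T$ and $\Phi(0,\sigma)=-\sigma w$. For constant $\sigma$, summing (7) bounds the regret by $\sigma w+Tw/(2\sigma)$. This gives the second claim.

For the first claim, set $\sigma_0=\sqrt{T+1}$ and apply the lemma with $F=F_{t-1}$ and $f=f_t$. Write $r_t=r(0,\sigma_t)$. By (7) and (8),

$$\mathbb Ef_t(\boldsymbol x_t)\le\Phi(F_t,\sigma_t)-\Phi(F_{t-1},\sigma_t)+\frac{r_t}{2\sigma_t}+\frac{nD}{3\sigma_t^2}.$$

By concavity in $\sigma$,

$$\Phi(F_{t-1},\sigma_t)-\Phi(F_{t-1},\sigma_{t-1})\ge(\sigma_{t-1}-\sigma_t)\,r_t\ge\Big(\frac1{2\sigma_t}-\frac1{8\sigma_t^3}\Big)r_t.$$

The terms $r_t/(2\sigma_t)$ cancel and the potentials telescope. Since $\sigma_t\ge1$, the regret is at most

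$$w\sqrt{T+1}+\Big(\frac{nD}3+\frac w8\Big)\sum_{k=1}^T\frac1k.$$

The claim follows from $w\le nD/2$ and $\sqrt{T+1}\le\sqrt T+\frac12$. $\square$

### 6.2 The Price of Non-Convexity

For $n\ge2$, it is standard that $V_T^{\rm cvx}(\mathcal B^n)=L\sqrt T$ (see [1, 25]). Gradient descent from the center attains this value. Linear costs with random signs, each orthogonal to the sum of the previous ones, force it.

**Theorem 6.3.**

1. *If $\mathcal K$ is not contained in a line, then $\liminf_TV_T(\mathcal K)/\sqrt T>DL/\sqrt{2\pi}$.*
2. *For $n\ge2$, every limit point of $V_T(\mathcal B^n)/V_T^{\rm cvx}(\mathcal B^n)$ as $T\to\infty$ lies in $[\ell_n,\ \mathbb E\|\boldsymbol G\|]$, where*
$$\ell_n>1.03\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\ell_n}{\sqrt n}\ge\sqrt{1-\ln2}>0.55.$$
3. *If $\mathcal K$ is convex and is not a segment, then for all large $T$ some budget is attainable against convex $L$-Lipschitz costs but not against all $L$-Lipschitz costs.*

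Here $\mathbb E\|\boldsymbol G\|\le\sqrt n$, and $\mathbb E\|\boldsymbol G\|=\sqrt{\pi/2}<1.26$ for $n=2$.

We define the hard costs on finite sets. A $1$-Lipschitz function $\phi$ on a finite set $\mathcal S\subset\mathcal K$ has the $1$-Lipschitz extension

$$\tilde\phi(\boldsymbol x)=\tfrac12\min_{\boldsymbol a\in\mathcal S}\{\phi(\boldsymbol a)+\|\boldsymbol x-\boldsymbol a\|\}+\tfrac12\max_{\boldsymbol a\in\mathcal S}\{\phi(\boldsymbol a)-\|\boldsymbol x-\boldsymbol a\|\}.\tag{9}$$

This extension changes sign when $\phi$ does. Hence, if each $\phi_t$ has a symmetric law given the past, every algorithm on $\mathcal K$ has expected cost zero.

The following lemma uses successive elimination, as in the lower bounds of [13]. Each elimination spreads the surviving points further apart, which permits larger cost differences.

**Lemma 6.4.** *Let $\boldsymbol\xi\in\{\pm1\}^N$ be a random vector with the same law as $-\boldsymbol\xi$. Let $m$ be the expected maximum coordinate of a centered Gaussian vector with the same covariance. Suppose that points $\boldsymbol z_{\boldsymbol b}\in\mathcal K$, indexed by $\boldsymbol b\in\{1,\dots,N\}^k$, satisfy $\|\boldsymbol z_{\boldsymbol b}-\boldsymbol z_{\boldsymbol b'}\|\ge\delta_j>0$ whenever $\boldsymbol b$ and $\boldsymbol b'$ first differ at position $j$. Then every algorithm has worst-case regret against these points at least*

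$$\frac m2\Big(T\sum_{j=1}^k\delta_j^2\Big)^{1/2}-o(\sqrt T).$$

*Proof.* Use $k$ stages of lengths $T_j=\lfloor T\delta_j^2/\sum_i\delta_i^2\rfloor$, followed by zero costs. At the start of stage $j$, the first $j-1$ index positions have been fixed. Call the points with this prefix *survivors*.

At each iteration of stage $j$, draw a fresh $\boldsymbol\xi$ and give the survivor $\boldsymbol z_{\boldsymbol b}$ the cost $\delta_j\xi_{b_j}/2$. This assignment is $1$-Lipschitz on the survivors, and we extend it by (9). At the end of the stage, fix position $j$ to a value with the least total cost in that stage.

By the central limit theorem and bounded second moments, the final survivor has expected cost $-\frac12\delta_j(m+o(1))\sqrt{T_j}$ in stage $j$. The player has expected cost zero. Summing over $j$ proves the lemma. $\square$

*Proof of Theorem 6.3.* For part 1, choose $\boldsymbol a,\boldsymbol b\in\mathcal K$ at distance $D$, and choose $\boldsymbol c\in\mathcal K$ off their line. Put

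$$\delta=\|\boldsymbol c-\boldsymbol a\|+\|\boldsymbol c-\boldsymbol b\|-D>0,\qquad\mu=\tfrac12\big(\|\boldsymbol c-\boldsymbol b\|-\|\boldsymbol c-\boldsymbol a\|\big).$$

With fresh independent signs $\varepsilon,\varepsilon'$ at each iteration, give $\boldsymbol a,\boldsymbol b,\boldsymbol c$ the costs $\varepsilon D/2$, $-\varepsilon D/2$ and $\varepsilon\mu+\varepsilon'\delta/2$. These costs are $1$-Lipschitz, since $|\mu|\le D/2$ and

$$D/2-\mu+\delta/2=\|\boldsymbol c-\boldsymbol a\|,\qquad D/2+\mu+\delta/2=\|\boldsymbol c-\boldsymbol b\|.$$

Extend them by (9). For independent standard Gaussians $Z,Z'$, the central limit theorem gives

$$\liminf_T\frac{V_T(\mathcal K)}{\sqrt T}\ge\mathbb E\max\Big\{\frac D2|Z|,\ \mu Z+\frac\delta2Z'\Big\}>\frac D2\,\mathbb E|Z|=\frac D{\sqrt{2\pi}}.$$

For part 2, the upper bound is Theorem 6.1. For the lower bound, number the vertices of a regular $16$-gon on a unit circle by $0,\dots,15$. Index them by their binary digits, least significant first. Two vertices that first differ at position $j$ are at distance at least $2\sin(\pi/2^{5-j})$. Lemma 6.4 with $\boldsymbol\xi=(\varepsilon,-\varepsilon)$ and $m=\sqrt{2/\pi}$ gives the constant

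$$\Big(\frac2\pi\sum_{i=1}^4\sin^2\frac\pi{2^i}\Big)^{1/2}=1.0355\ldots\tag{10}$$

The construction for large $n$ is in Appendix A.2.

For part 3, note that $\mathcal K$ contains a closed planar disc of some radius $R>0$. Let $\rho$ equal $R\sqrt T$ on constant sequences in this disc and $+\infty$ elsewhere. Gradient descent on the disc attains $\rho$ against convex costs. By Lemma 6.4 and (10), Lipschitz costs force regret above $1.03R\sqrt T$ against the disc for all large $T$. $\square$

### 6.3 Submodular Costs

One kind of non-convexity remains free in every dimension. A function on a box is *submodular* if $f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\wedge\boldsymbol y)+f(\boldsymbol x\vee\boldsymbol y)$, where $\wedge$ and $\vee$ act coordinatewise.

**Corollary 6.5.** *On $\prod_{i=1}^n[0,D_i]$, the minimax regret against submodular costs that are $L$-Lipschitz in each coordinate equals $\frac L2\big(\sum_iD_i\big)\mathbb E|S_T|$. Linear costs in this class already force this value.*

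*Proof.* The costs $\varepsilon_t\sum_ix_i$ give the lower bound.

For the upper bound, run rule (1) on a finite grid, including the endpoints, in each coordinate. Sample all coordinates at a common uniform quantile. The possible decisions then form a chain, which we extend to a maximal chain $\boldsymbol 0=\boldsymbol z^0<\boldsymbol z^1<\cdots$ of the product grid.

Each grid step of each coordinate occurs once along this chain. Hence there are $1$-Lipschitz functions $\phi_{t,i}$ on the grids such that $\phi_t(\boldsymbol x)=f_t(\boldsymbol 0)+\sum_i\phi_{t,i}(x_i)$ agrees with $f_t$ on the chain. Give $\phi_{t,i}$ to the $i$-th algorithm. This feedback does not depend on the sampled decisions.

The usual greedy argument [4, 16] shows that $\phi_t\le f_t$ on the product grid. Indeed, for a grid point $\boldsymbol y$,

$$f_t(\boldsymbol y)-f_t(\boldsymbol 0)=\sum_j\big[f_t(\boldsymbol z^j\wedge\boldsymbol y)-f_t(\boldsymbol z^{j-1}\wedge\boldsymbol y)\big].$$

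If step $j$ raises a coordinate $i$ to a value at most $y_i$, submodularity bounds the $j$-th term below by $f_t(\boldsymbol z^j)-f_t(\boldsymbol z^{j-1})$. Otherwise the term is zero. These lower bounds sum to $\phi_t(\boldsymbol y)-f_t(\boldsymbol 0)$.

The regret against the grid is therefore at most the sum of the $n$ bounds from Theorem 4.1. Letting the mesh tend to zero finishes the proof. $\square$

## 7 CONCLUSION

On the line, non-convex Lipschitz costs have exactly the same minimax regret as linear costs, whether or not the horizon is known. Among convex decision sets, the attainable budgets for convex and non-convex costs agree at all horizons precisely on segments.

For $n\ge2$, we have bounded the asymptotic constant on the ball but have not determined it. We also do not know whether the ordinary minimax values $V_T$ and $V_T^{\rm cvx}$ differ on every convex body of dimension at least two.

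## A PROOFS

### A.1 Proof of Lemma 6.2

We use the Sudakov–Fernique inequality with drifts.

**Lemma A.1** ([23]). *Let $(X_i)$ and $(Y_i)$ be finite centered Gaussian families with $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$. Then, for all constants $c_i$,*

$$\mathbb E\min_i(c_i+X_i)\ge\mathbb E\min_i(c_i+Y_i).$$

*Differentiability.* Translating $\mathcal K$ together with $F$ and $f$ does not change $u$, so assume $\boldsymbol 0\in\mathcal K$. The function $u$ is an average of minima of affine functions of $(s,\sigma)$, and is therefore concave.

For fixed $s$, every minimizer of $F+sf+\langle\boldsymbol z,\cdot\rangle$ is a supergradient of the optimal value as a function of $\boldsymbol z$. Hence the minimizer $\boldsymbol x_s(\boldsymbol z)$ is unique for almost every $\boldsymbol z$. Danskin's theorem and dominated convergence give, at every $(s,\sigma)$ with $\sigma>0$,

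$$\partial_su=\mathbb Ef(\boldsymbol x_s(\sigma\boldsymbol G)),\qquad r=-\mathbb E\langle\boldsymbol G,\boldsymbol x_s(\sigma\boldsymbol G)\rangle.\tag{11}$$

A concave function with partial derivatives everywhere is continuously differentiable. Equation (11) gives $r\le w$. Also $r\ge0$, because $u$ extends to an even concave function of $\sigma\in\mathbb R$.

*Inequality (7).* Let $h>0$, and let $Z$ be a standard Gaussian independent of $\boldsymbol G$. The process $\sigma\langle\boldsymbol G,\boldsymbol x\rangle+\sqrt h\,Zf(\boldsymbol x)$ has increment variances at most $(\sigma^2+h)\|\boldsymbol x-\boldsymbol y\|^2$. Applying Lemma A.1 on increasingly dense finite subsets of $\mathcal K$ yields

$$\mathbb E\,u(s+\sqrt h\,Z,\sigma)\ge u\big(s,\sqrt{\sigma^2+h}\big).\tag{12}$$

Take a smooth compactly supported $\chi\ge0$, and put $v(a)=\int\chi(s)\,u(s+a,\sigma)\,ds$. Since $u$ is Lipschitz in $s$, the function $v$ is smooth with bounded second derivative.

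Subtract $u(s,\sigma)$ from both sides of (12), integrate against $\chi$, divide by $h$, and let $h\to0$. The left side tends to $\frac12v''(0)=\frac12\int\chi''u$, and the right side tends to $-\frac1{2\sigma}\int\chi r$. Thus, as distributions in $s$,

$$-r/\sigma\le\partial_s^2u\le0.\tag{13}$$

In particular, $\partial_su$ is Lipschitz in $s$. Taylor's formula with integral remainder, together with (11), gives (7).

*Inequality (8).* Let $\varphi_\sigma$ be the density of $\sigma\boldsymbol G$. By (11),

$$r(s,\sigma)=-\frac1\sigma\int\langle\boldsymbol z,\boldsymbol x_s(\boldsymbol z)\rangle\,\varphi_\sigma(\boldsymbol z)\,d\boldsymbol z.$$

Differentiate under the integral, and use $\|\boldsymbol x_s\|\le D$ and the Cauchy–Schwarz inequality:

$$|\partial_\sigma r|\le\frac D\sigma\,\mathbb E\Big[\|\boldsymbol G\|\,\big|\|\boldsymbol G\|^2-n-1\big|\Big]\le\frac D\sigma\sqrt{n(2n+1)}\le\frac{2nD}\sigma.$$

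With (13), this shows that both $\partial_s^2u$ and $\partial_\sigma^2u$ are at least $-2nD/\sigma$. Concavity in the directions $(1,\pm1)$ gives, as distributions,

$$\pm2\,\partial_s\partial_\sigma u\le-\partial_s^2u-\partial_\sigma^2u\le4nD/\sigma.$$

Hence $|\partial_sr|\le2nD/\sigma$. Since $r$ is continuous, (8) follows. $\square$

### A.2 Proof of the High-Dimensional Bound in Theorem 6.3

A cap of angular radius $\theta<\pi/2$ covers at most a fraction $\sin^{n-1}\theta$ of the unit sphere. Indeed, its convex hull lies in a ball of radius $\sin\theta$, and surface area is monotone on convex bodies.

Fix $\eta>0$ and $k\ge1$. Let $n$ be large enough that $N=\lfloor e^{\eta(n-1)}/(2k)\rfloor\ge2$. Define $\theta_j\in(0,\pi/2)$ and $\delta_j>0$ by

$$\sin\theta_j=e^{-\eta(k-j+1)},\qquad\delta_j^2=2(1-\cos\theta_j).$$

Place the points $\boldsymbol z_{\boldsymbol b}$, $\boldsymbol b\in\{1,\dots,N\}^k$, on the unit sphere one at a time, as in the Gilbert–Varshamov argument. For each $j$, a new point must avoid at most $N^{k-j+1}$ caps of radius $\theta_j$, one for each earlier index that first differs from its own at position $j$. The forbidden fraction of the sphere is at most

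$$\sum_{j=1}^kN^{k-j+1}\sin^{n-1}\theta_j\le\sum_{i=1}^k(2k)^{-i}<1,$$

so all points can be placed.

Apply Lemma 6.4 with independent signs as the coordinates of $\boldsymbol\xi$. Then $m^2=(2+o(1))\ln N=(2+o(1))\eta n$ as $n\to\infty$. Writing $\ell_n=\liminf_TV_T(\mathcal B^n)/\sqrt T$, we obtain

$$\liminf_{n\to\infty}\frac{\ell_n^2}n\ge\eta\sum_{i=1}^k\Big(1-\sqrt{1-e^{-2\eta i}}\Big).$$

Let $k\to\infty$ and then $\eta\to0$. With the substitution $c=\sqrt{1-e^{-2x}}$, the right side tends to

$$\int_0^\infty\Big(1-\sqrt{1-e^{-2x}}\Big)\,dx=\int_0^1\frac c{1+c}\,dc=1-\ln2.\qquad\square$$
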